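# Viscosity-Robust Gradient Control by Pressure-Robust Losses for Planar Oseen Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pressure-robust PINN losses for the Oseen equations measure the curl of the momentum residual in $L^\gamma$, $1\le\gamma\le2$, and the boundary mismatch in $H^{1/2}$. They bound the $H^1$ velocity error, but the constant blows up as the viscosity $\nu$ tends to zero. We ask what they control uniformly in $\nu$. We consider convex or $C^{1,1}$ simply connected planar domains, any $C^2$ convection field tangent to the wall, and a reaction coefficient above a threshold independent of $\nu$. We prove that these losses control the full velocity gradient in $L^1$, with a constant of order $\min\{(\gamma-1)^{-1},\log(1/\nu)\}$. This order is attained, and $L^1$ cannot be replaced by any $L^q$ with $q>1$. For the rotation form and for the linearized Navier–Stokes operator, the total vorticity is controlled at $\gamma=1$ with no logarithm. Time-dependent versions need no reaction term. The proofs use no boundary layer expansion. They rest on a commutator estimate between the no-slip Stokes resolvent and transport along the wall.

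**Keywords.** Oseen problem; pressure-robust method; consistent PINNs; vanishing viscosity; vorticity; commutator estimate.

**MSC codes.** 35B25, 35Q35, 65N35, 76D07, 76D10.

## 1. Introduction

Linearizing a viscous incompressible flow, possibly after an implicit time step, leads to an Oseen system. On a planar domain $\Omega$ with boundary $\Gamma$, we write it as

$$
\begin{cases}
\mathcal Au+\nabla p=f&\text{in }\Omega,\\
\nabla\cdot u=0&\text{in }\Omega,\\
u=g&\text{on }\Gamma,
\end{cases}
\qquad \mathcal Au:=-\nu\Delta u+(\beta\cdot\nabla)u+Ku+\sigma u. \tag{1.1}
$$

Throughout, $\Omega$ is bounded, simply connected, and either convex or of class $C^{1,1}$. The numbers $\nu\in(0,1]$ and $\sigma\ge0$ are constants, and

$$
\beta\in C_c^2(\mathbb R^2)^2,\qquad \beta\cdot n=0\ \text{ a.e. on }\Gamma,\qquad K\in W^{1,\infty}(\Omega)^{2\times2}. \tag{1.2}
$$

The field $\beta$ may slip along the wall at any speed. The usual convective form has $K=0$, and a scalar $K$ gives a variable reaction coefficient. With $(\nabla\beta)_{ij}=\partial_j\beta_i$, the choice $K=\nabla\beta$ gives the linearized Navier–Stokes operator. The choice $K=(\nabla\beta)^T$ gives the rotation form, up to a gradient.

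A method is pressure-robust if gradient forces do not affect its velocity [13]. One way to respect this invariance is to work with the curl of the residual, as in the finite element stabilization of [4]. Building on the consistent physics-informed neural networks (PINNs) of [7], Mishra and Khan [19] recently proposed a loss of this kind. Their analysis rests on the bound

$$
\|u-v\|_{H^1(\Omega)}\le C_\nu\Big(\|\operatorname{curl}(\mathcal Av-f)\|_{L^\gamma(\Omega)}+\|g-v\|_{H^{1/2}(\Gamma)}\Big),\qquad 1\le\gamma\le2, \tag{1.3}
$$

for divergence-free $v$. Boundary layers force $C_\nu$ to blow up as $\nu\to0$. This raises the question studied here: *does the same loss control a derivative of the error uniformly in $\nu$, and does the choice of $\gamma$ matter?*

For scalar convection–diffusion equations, a uniform $L^1$ bound on the gradient is classical [5]. Its proof uses order properties that the no-slip system lacks. For incompressible flow, the $L^q$ norms of the vorticity with $q>1$ generally blow up in the inviscid limit [15], and $L^1$ bounds have been obtained in special settings. In the half-plane, explicit Stokes kernels are available [18], and Abe [1] derived an $L^1$ vorticity estimate from them. Recent work on point vortices and measure data [9, 21] is also set in the half-plane. Circularly symmetric flows are treated in [17], and data analytic near the wall in [6]. For the linearization around a stationary Euler flow, boundary layer correctors are constructed for smooth data in [11].

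Endpoint estimates in general domains, such as [2, 10], concern the Stokes operator alone. Treating convection as a perturbation of that operator requires $\|\beta\|_\infty^2\lesssim\nu\sigma$, which excludes the limit of interest. To our knowledge, no gradient estimate for (1.1) that is uniform in $\nu$ was known for general tangential convection and data whose curl lies only in $L^\gamma$.

### 1.1. Novel contribution

Put

$$
\Lambda:=\min\big\{(\gamma-1)^{-1},\ \log(2+\sigma/\nu)\big\}.
$$

- We prove that, for $\sigma\ge\sigma_0$,
$$
\|u-v\|_{W^{1,1}(\Omega)}\le C\Big(\frac{\Lambda}{\sigma}\|\operatorname{curl}(\mathcal Av-f)\|_{L^\gamma(\Omega)}+\|g-v\|_{H^{1/2}(\Gamma)}\Big),
$$
where $C$ and $\sigma_0$ depend only on $\Omega,\beta,K$ (Theorem 5.1). Thus the loss of [19] is viscosity-robust for every $\gamma>1$, without reweighting.

- For the rotation form and the linearized Navier–Stokes operator, we bound the vorticity error in $L^1$ at $\gamma=1$ without the factor $\Lambda$.

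- We obtain corresponding bounds for the evolution problem with $\sigma=0$ (Theorem 5.2) and for the discrete loss (Corollary 5.3).

- We show that the exponent $1$ on the left is optimal. For the convective form, the factor $\Lambda$ is necessary even if only the vorticity is measured (Section 6).

The main new tool is the commutator estimate of Theorem 3.3. Several supporting ideas are borrowed. The scheme of localizing and absorbing in Theorem 3.1 is modelled on [2, 10]. Lemma 2.2 is a dual form of Hardy space estimates for the Dirichlet Laplacian in the spirit of [3, 8]. The representation formula in Section 4 is related to the Kato–Tanabe parametrix [14]. We prove the versions that we need.

### 1.2. Outline of the paper

Section 2 fixes the norms and two potential operators. Section 3 studies the Stokes resolvent and its commutator with convection. Section 4 bounds the dual Oseen problem, and Section 5 derives the main results. Section 6 contains two examples of sharpness. Two longer proofs are placed in the appendices.

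## 2. Function spaces and analytical framework

### 2.1. Function spaces

Let $J$ be the rotation by $\pi/2$. We write

$$
\nabla^\perp=J\nabla,\qquad \operatorname{curl}v=\partial_1v_2-\partial_2v_1,\qquad X=\beta\cdot\nabla,\qquad d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega).
$$

Functions on $\Omega$ are extended by zero, $\|\cdot\|_q$ is the $L^q$ norm, and $F_B$ is the mean of $F$ over a ball $B$. Unless stated otherwise, $C$ depends only on $\Omega,\beta,K$.

We use three standard facts.

- **(F1)** The map $\Delta:H^2(\Omega)\cap H^1_0(\Omega)\to L^2(\Omega)$ is an isomorphism [16, Chapters 2–3].
- **(F2)** Every divergence-free $e\in H^1(\Omega)^2$ can be written as $e=\nabla^\perp\psi+w$, with $\psi\in H^2_0(\Omega)$, $\nabla\cdot w=0$ and $\|w\|_{H^1}\le C\|e\|_{H^{1/2}(\Gamma)}$ [12, Chapter I].
- **(F3)** A function $h\in L^2(\Omega)$ is harmonic if and only if $\int h\,\Delta\zeta=0$ for all $\zeta\in H^2_0(\Omega)$.

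Let $\Phi_t$ be the flow of $\beta$, and let $L=\|\nabla\beta\|_\infty$. By (1.2), $\beta\cdot\nabla 1_\Omega=0$ in distributions, so $1_\Omega\circ\Phi_t=1_\Omega$ a.e. Since $\Omega$ is the interior of its closure, $\Phi_t(\Omega)=\Omega$.

For $F\in L^2(\Omega)$ define

$$
o(F;x,r)=
\begin{cases}
r^{-1}\inf_c\|F-c\|_{L^2(B_r(x))}&\text{if }B_r(x)\subset\Omega,\\
r^{-1}\|F\|_{L^2(B_r(x))}&\text{otherwise},
\end{cases}
$$

and

$$
\|F\|_*=\sup_{x\in\mathbb R^2,\ r>0}o(F;x,r),\qquad [F]_\varepsilon=\sup_{x\in\mathbb R^2}\varepsilon^{-1}\|F\|_{L^2(B_\varepsilon(x))}.
$$

The first is a BMO norm that also controls averages near the wall. Both quantities are at most $C\|F\|_\infty$, and a covering argument gives $[F]_r\le C[F]_\varepsilon$ for $r\ge\varepsilon$.

We write $\|\cdot\|_Y$ for either $\|\cdot\|_*$ or $\|\cdot\|_\infty$. Each is a supremum of seminorms that are continuous on $L^2$, so Minkowski's inequality applies to $L^2$-valued integrals.

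**Lemma 2.1.** *For $1\le q<\infty$, $a\in W^{1,\infty}(\Omega)$ and $t\ge0$,*

$$
|F_{B_r(x)}|\le C\big(1+\log_+(d(x)/r)\big)\|F\|_*,\qquad \|F\|_q\le Cq\|F\|_*, \tag{2.1}
$$

$$
\|aF\|_*\le C\|a\|_{W^{1,\infty}}\|F\|_*,\qquad \|F\circ\Phi_t\|_Y\le e^{2Lt}\|F\|_Y. \tag{2.2}
$$

*Proof.* Doubling the radius changes the mean by at most $C\|F\|_*$. Once the ball is no longer contained in $\Omega$, the mean itself is at most $C\|F\|_*$. This gives the first bound. The second is the John–Nirenberg inequality [20, Chapter IV] on a large ball containing $\overline\Omega$.

For the third, only balls $B=B_r(x)\subset\Omega$ need attention. Write $aF-a(x)F_B=a(F-F_B)+(a-a(x))F_B$, and note that $r|F_B|\le C\|F\|_*$ by the first bound.

The last bound is trivial for $L^\infty$. For $\|\cdot\|_*$, put $B'=B_{e^{Lt}r}(\Phi_t(x))$. Then $\Phi_t(B_r(x))\subset B'$ and

$$
\|F\circ\Phi_t-c\|_{L^2(B_r(x))}\le e^{Lt}\|F-c\|_{L^2(B')}.
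$$

If $B_r(x)\not\subset\Omega$, then also $B'\not\subset\Omega$. So the constant $c$ used for $B'$ is always admissible for $B_r(x)$. ∎

### 2.2. Potential operators

For a vector field $F\in L^2(\Omega)^2$ and $x\in\Omega$, let

$$
\mathcal QF(x)=\frac1{2\pi}\int_\Omega\frac{(x-y)\cdot F(y)}{|x-y|^2}\,dy,
$$

so that $\Delta\mathcal QF=\nabla\cdot F$. The kernel is locally in $L^{4/3}$. Hence $\mathcal Q$ is bounded on $L^2$, and

$$
[\mathcal QF]_\varepsilon\le C[F]_\varepsilon,\qquad \|\mathcal QF\|_\infty\le C\|F\|_4. \tag{2.3}
$$

For a matrix field $F\in L^2(\Omega)^{2\times2}$, (F1) allows us to define $\mathcal RF\in L^2(\Omega)$ by

$$
\int_\Omega\mathcal RF\,\Delta v=\int_\Omega F:\nabla^2v\qquad\text{for all }v\in H^2\cap H^1_0. \tag{2.4}
$$

In particular $\Delta\mathcal RF=\partial_i\partial_jF_{ij}$ in $\Omega$.

**Lemma 2.2.** *For $x_0\in\Gamma$ and $\rho>0$,*

$$
\rho^{-1}\|\mathcal RF\|_{L^2(B_\rho(x_0))}\le C\sup_{r\ge\rho}r^{-1}\|F\|_{L^2(B_r(x_0))}. \tag{2.5}
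$$

*Moreover, $\|\mathcal RF\|_*\le C\|F\|_*$.*

*Proof.* See Appendix A. ∎

## 3. The Stokes resolvent and transport along the wall

### 3.1. Maximum estimate for the stream function

For $\lambda\in\mathbb C\setminus(-\infty,0]$ and $\theta\in L^2(\Omega)$, let $z=T_\lambda\theta\in H^2_0(\Omega)$ be the Lax–Milgram solution of

$$
\int\Delta z\,\Delta\bar\zeta+\lambda\int\nabla z\cdot\nabla\bar\zeta=-\int\theta\,\Delta\bar\zeta\qquad\text{for all }\zeta\in H^2_0(\Omega). \tag{3.1}
$$

By (F3), $z$ is the unique element of $H^2_0$ for which

$$
h:=(\lambda-\Delta)z-\theta
$$

is harmonic in $\Omega$. We call $h$ the *harmonic part*. The operator $T_\lambda:L^2\to H^2_0$ is holomorphic in $\lambda$. It annihilates harmonic functions, and $T_\lambda(\lambda-\Delta)\zeta=\zeta$ for $\zeta\in H^2_0$.

In all the estimates of this section, $|\arg\lambda|\le3\pi/4$, $|\lambda|\ge1$ and $\varepsilon=|\lambda|^{-1/2}$. Since $|a+\lambda b|\ge\frac13(a+|\lambda|b)$ for $a,b\ge0$, testing with $z$ gives

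$$
\|\Delta z\|_2+|\lambda|^{1/2}\|\nabla z\|_2\le C\|\theta\|_2. \tag{3.2}
$$

**Theorem 3.1.** *With an absolute constant $C$,*

$$
|\lambda|\,\|z\|_\infty+\varepsilon^{-1}[\nabla z]_\varepsilon+[\nabla^2z]_\varepsilon+[h]_\varepsilon\le C[\theta]_\varepsilon.
$$

*Proof.* See Appendix B. ∎

**Corollary 3.2.** *We also have*

$$
|\lambda|\,\|z\|_*+\varepsilon^{-1}[\nabla z]_\varepsilon+[\nabla^2z]_\varepsilon+[h]_\varepsilon\le C\|\theta\|_*.
$$

*Proof.* Let $\|\theta\|_*=1$, and let $\theta^\varepsilon$ be a mollification of $\theta$ at scale $\varepsilon$. Subtracting local means gives

$$
[\theta-\theta^\varepsilon]_\varepsilon+\varepsilon\|\nabla\theta^\varepsilon\|_\infty+\varepsilon^2\|\nabla^2\theta^\varepsilon\|_\infty\le C.
$$

If $d(x)\le4\varepsilon$, then $\|\theta\|_{L^2(B_{5\varepsilon}(x))}\le5\varepsilon$, and so $|\theta^\varepsilon(x)|\le C$. Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\{d\ge3\varepsilon\}$ and $|\nabla^j\chi|\le C\varepsilon^{-j}$ for $j\le2$. Then $\theta_1=\chi\theta^\varepsilon$ satisfies

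$$
[\theta-\theta_1]_\varepsilon+\varepsilon\|\nabla\theta_1\|_\infty+\varepsilon^2\|\nabla^2\theta_1\|_\infty\le C.
$$

This implies $\|\theta_1\|_*\le C$: use the first term on balls of radius at least $\varepsilon$, and the second on smaller balls.

Put $\theta_2=\theta-\theta_1+\lambda^{-1}\Delta\theta_1$. Then $[\theta_2]_\varepsilon\le C$ and $z=\lambda^{-1}\theta_1+T_\lambda\theta_2$, and $T_\lambda\theta_2$ has the same harmonic part $h$. Now apply Theorem 3.1 to $\theta_2$. ∎

### 3.2. Commutator with the convection field

Applying $X$ to $T_\lambda\theta$ generally costs a factor $\varepsilon^{-1}$. The next theorem shows that this factor cancels in the commutator, up to the wall and for the nonlocal part of $T_\lambda$ as well.

**Theorem 3.3.** *For $\theta\in H^2_0(\Omega)$,*

$$
\|XT_\lambda\theta-T_\lambda X\theta\|_\infty\le C|\lambda|^{-1}\|\theta\|_*.
$$

*Proof.* Let $\|\theta\|_*=1$, and let $z=T_\lambda\theta$ have harmonic part $h$.

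*Step 1: $Xz\in H^2_0$.* In this step only, constants may depend on $\lambda$ and $\theta$. Write $F_s=F\circ\Phi_s$ for $|s|\le1$. The map $\Phi_s$ preserves $\Omega$, and $\|\Phi_s-\mathrm{id}\|_{C^2}\le C|s|$. Thus every $\zeta\in H^2_0$ satisfies

$$
\zeta_s\in H^2_0,\qquad \|\Delta(\zeta_s)-(\Delta\zeta)_s\|_2\le C|s|\,\|\zeta\|_{H^2}.
$$

Changing variables and using $\int h\,\Delta(\zeta_{-s})=0$, we get $|\int h_s\Delta\zeta|\le C|s|\,\|\zeta\|_{H^2}$. Also $\|\theta_s-\theta\|_2\le C|s|$, so

$$
\big\|(\lambda-\Delta)(z_s-z)-(h_s-h)\big\|_2\le C|s|.
$$

Pair the function inside this norm with $\Delta\overline{(z_s-z)}$. Coercivity gives $\|z_s-z\|_{H^2}\le C|s|$. Hence $(z_s-z)/s$ is bounded in $H^2_0$. It tends to $Xz$ in $L^2$, so $Xz\in H^2_0$.

*Step 2: $Xh$ is harmonic up to a controlled remainder.* Let $G=\nabla\beta+(\nabla\beta)^T-(\nabla\cdot\beta)I$, so that $\partial_iG_{ij}=\Delta\beta_j$. Since $h$ is harmonic,

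$$
\Delta(Xh)=\partial_i(G_{ij}\partial_jh)=\partial_i\partial_j(hG_{ij})-\nabla\cdot(h\Delta\beta).
$$

Set $k=\mathcal R(hG)-\mathcal Q(h\Delta\beta)$. Then $Xh-k$ is harmonic in $\Omega$. We claim that

$$
[k]_\varepsilon\le C. \tag{3.3}
$$

Corollary 3.2 gives $[h]_r\le C$ for all $r\ge\varepsilon$. By (2.3) and (2.5),

$$
\|k\|_{L^2(B_\rho(x_0))}\le C\rho\qquad\text{for }x_0\in\Gamma,\ \rho\ge\varepsilon. \tag{3.4}
$$

This settles the balls $B_\varepsilon(x)$ with $d(x)\le4\varepsilon$.

Suppose that $d=d(x)>4\varepsilon$. As $h$ is harmonic in $B_d(x)$ and $[h]_d\le C$, we have $|\nabla h|\le C/d$ on $B_{d/2}(x)$. Therefore $k_0=(\beta-\beta(x))\cdot\nabla h$ satisfies $|k_0|\le C$ on that ball. The function

$$
k-k_0=(k-Xh)+\beta(x)\cdot\nabla h
$$

is harmonic there, and its $L^2$ norm is at most $Cd$ by (3.4). Hence $|k|\le C$ on $B_{d/4}(x)\supset B_\varepsilon(x)$. This proves (3.3).

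*Step 3: conclusion.* In $\Omega$ we have

$$
(\lambda-\Delta)Xz=X\theta+Xh-2\nabla\beta:\nabla^2z-\Delta\beta\cdot\nabla z.
$$

By Steps 1 and 2 and the characterization of $T_\lambda$,

$$
Xz-T_\lambda X\theta=T_\lambda\big(k-2\nabla\beta:\nabla^2z-\Delta\beta\cdot\nabla z\big).
$$

The argument on the right has bounded $[\,\cdot\,]_\varepsilon$ norm, by (3.3), Corollary 3.2 and $\varepsilon\le1$. Theorem 3.1 finishes the proof. ∎

### 3.3. The Stokes evolution

For $\tau>0$, define $S(\tau):L^2\to H^2_0$ by

$$
S(\tau)=\frac1{2\pi i}\int e^{\lambda\tau}T_\lambda\,d\lambda.
$$

The path runs from the lower to the upper half-plane along the boundary of $\{|\lambda|>R,\ |\arg\lambda|<3\pi/4\}$, where $R\ge1$. The integral does not depend on $R$, is smooth in $\tau$, and annihilates harmonic functions. Put $\mathcal C(\tau)=XS(\tau)-S(\tau)X$.

**Corollary 3.4.** *For $j=0,1$, $\theta\in L^2$ and $\zeta\in H^2_0$,*

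$$
\tau^j\|\partial_\tau^jS(\tau)\theta\|_Y\le Ce^{2\tau}\|\theta\|_Y,\qquad
\tau^j\|\partial_\tau^j\mathcal C(\tau)\zeta\|_Y\le Ce^{2\tau}\|\zeta\|_Y. \tag{3.5}
$$

*Furthermore,*

$$
S'(\tau)\zeta=S(\tau)\Delta\zeta,\qquad \|S(\tau)\zeta-\zeta\|_2\le C\tau^{1/2}\|\Delta\zeta\|_2\quad\text{for }\tau\le1, \tag{3.6}
$$

*and the identity in (3.6) holds for all $\tau>0$.*

*Proof.* Choose $R=\max\{1,1/\tau\}$. Along the path, $\tau^j\int|e^{\lambda\tau}||\lambda|^{j-1}|d\lambda|\le Ce^{2\tau}$. So (3.5) follows from Theorem 3.1, Corollary 3.2 and Theorem 3.3.

For (3.6), insert $\lambda T_\lambda\zeta=\zeta+T_\lambda\Delta\zeta$. Then use $\int e^{\lambda\tau}d\lambda=0$, $\int e^{\lambda\tau}\lambda^{-1}d\lambda=2\pi i$, and (3.2) with Poincaré's inequality. ∎

## 4. The dual Oseen problem

### 4.1. Functional setting for the dual problem

Let $D=K-(\nabla\beta)^T$. The endpoint estimate will require that $D$ carry no strain:

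$$
D=aI+bJ\quad\text{for scalar functions }a,b. \tag{4.1}
$$

This holds for $K=(\nabla\beta)^T$ and for $K=\nabla\beta$, whatever $\beta$ is. We assume (4.1) only where we say so.

Let $e\in H^1(\Omega)^2$ and $\omega=\operatorname{curl}e$. We have $(\beta\cdot\nabla)e+(\nabla\beta)^Te=\omega J\beta+\nabla(\beta\cdot e)$, and the curl of this field is $\nabla\cdot(\omega\beta)$. Hence, for $\varphi\in H^2_0$,

$$
-\langle\mathcal Ae,\nabla^\perp\varphi\rangle=\int\omega\,(\sigma-\nu\Delta-X)\varphi+\int\varphi\operatorname{curl}(De). \tag{4.2}
$$

If $\mu=\operatorname{curl}\mathcal Ae$ belongs to $L^1$, the left side equals $\int\mu\varphi$, by density and the embedding $H^2\subset L^\infty$.

Put $\tilde D=J^TDJ$ and $c_j=\partial_i\tilde D_{ij}$. Then $\operatorname{curl}(D\nabla^\perp\psi)=\tilde D:\nabla^2\psi+c\cdot\nabla\psi$. With

$$
\mathcal N\varphi=\mathcal R(\varphi\tilde D)-\mathcal Q(\varphi c),
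$$

identity (4.2) becomes, for $\psi,\varphi\in H^2_0$,

$$
-\langle\mathcal A\nabla^\perp\psi,\nabla^\perp\varphi\rangle=\int\Delta\psi\,(\sigma-\nu\Delta-X+\mathcal N)\varphi. \tag{4.3}
$$

Lemmas 2.1 and 2.2 and (2.3) give

$$
\|\mathcal N\varphi\|_*\le C\|\varphi\|_*,\qquad\text{and, under (4.1),}\qquad\|\mathcal N\varphi\|_\infty\le C\|\varphi\|_\infty. \tag{4.4}
$$

The second bound holds because $\mathcal R(\varphi\tilde D)=a\varphi$ under (4.1).

Suppose that $\sigma\ge\frac12\|\nabla\cdot\beta\|_\infty+\|K\|_\infty$. Then $\langle\mathcal A\nabla^\perp\varphi,\nabla^\perp\varphi\rangle\ge\nu\|\Delta\varphi\|_2^2$. By Lax–Milgram, (4.3) and (F3), each real $\theta\in L^2$ determines a unique $\varphi\in H^2_0$ such that

$$
(\sigma-\nu\Delta-X+\mathcal N)\varphi=\theta+h\quad\text{with $h$ harmonic},\qquad \nu\|\Delta\varphi\|_2\le\|\theta\|_2. \tag{4.5}
$$

### 4.2. Viscosity-independent bounds for the dual solution

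**Theorem 4.1.** *There is $\sigma_0\ge1$, depending only on $\Omega,\beta,K$, such that for $\sigma\ge\sigma_0$ and $1\le\gamma\le2$ the solution of (4.5) satisfies*

$$
\sigma\|\varphi\|_*+\|h\|_2\le C\|\theta\|_*,\qquad \sigma\|\varphi\|_{\gamma'}\le C\Lambda\|\theta\|_*,
$$

*where $\gamma'=\gamma/(\gamma-1)$. Under (4.1) we also have $\sigma\|\varphi\|_\infty\le C\|\theta\|_\infty$.*

*Proof. Step 1: a representation along the flow.* Put $\tilde\theta=\theta-\mathcal N\varphi$ and

$$
W(t)=S(\nu t)\tilde\theta-\mathcal C(\nu t)\varphi.
$$

By (3.6), (4.5) and $S(\nu t)h=0$,

$$
\frac d{dt}S(\nu t)\varphi=S(\nu t)(\sigma\varphi-X\varphi-\tilde\theta).
$$

Consequently, in $L^2$,

$$
\frac d{dt}\Big[e^{-\sigma t}\big(S(\nu t)\varphi\big)\circ\Phi_t\Big]=-e^{-\sigma t}\,W(t)\circ\Phi_t.
$$

Assume that $\sigma\ge4L+4$. The bracket tends to $\varphi$ as $t\to0$ by (3.6), and to $0$ as $t\to\infty$ by (3.5). Thus

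$$
\varphi=\int_0^\infty V(t)\,dt,\qquad V(t)=e^{-\sigma t}\,W(t)\circ\Phi_t. \tag{4.6}
$$

Let $\tilde V(t)=e^{-\sigma t}W'(t)\circ\Phi_t$. Take $\|\cdot\|_Y=\|\cdot\|_*$, or $\|\cdot\|_Y=\|\cdot\|_\infty$ if (4.1) holds. By (2.2), (3.5), (4.4) and $\nu\le1$,

$$
\|V(t)\|_Y+t\|\tilde V(t)\|_Y\le Ce^{-\sigma t/2}\big(\|\theta\|_Y+\|\varphi\|_Y\big). \tag{4.7}
$$

So $\sigma\|\varphi\|_Y\le C(\|\theta\|_Y+\|\varphi\|_Y)$. The norm $\|\varphi\|_Y$ is finite because $H^2_0\subset L^\infty$. For large $\sigma_0$ we can absorb it and obtain $\sigma\|\varphi\|_Y\le C\|\theta\|_Y$.

From now on, let $\|\theta\|_*=1$.

*Step 2: Lebesgue norms.* For $\gamma>1$, (2.1) gives $\sigma\|\varphi\|_{\gamma'}\le C/(\gamma-1)$. Green's formula on a ball gives $|\varphi(x)-\varphi_{B_r(x)}|\le Cr\|\Delta\varphi\|_2\le Cr/\nu$. Choosing $r=\nu/\sigma$ and using (2.1), we find $\sigma\|\varphi\|_\infty\le C\log(2+\sigma/\nu)$. Together these bounds give the factor $\Lambda$.

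*Step 3: the harmonic part.* Fix $x\in\Omega$ and let $d=d(x)$. Choose $\eta\in C_c^\infty(B_d(x))$, radial about $x$, with $\int\eta=1$ and $|\eta|+d|\nabla\eta|\le Cd^{-2}$. By the mean value property,

$$
h(x)=\int\eta\,(\sigma-X)\varphi-\nu\int\eta\,\Delta\varphi-\int\eta\,\tilde\theta. \tag{4.8}
$$

Since $B_{2d}(x)\not\subset\Omega$, every $F$ satisfies $\int_{B_d(x)}|F|\le Cd^2\|F\|_*$. In particular, the last term in (4.8) is bounded.

Insert (4.6) in the first term and split the time integral at $t=d$. For $t<d$, integrate by parts in space and use (4.7):

$$
\int_0^d\Big|\int\big(\sigma\eta+\nabla\cdot(\eta\beta)\big)V(t)\Big|\,dt\le C\int_0^d(\sigma+d^{-1})e^{-\sigma t/2}\,dt\le C.
$$

For $t>d$, use $(\sigma-X)V=\tilde V-V'$, which holds because $X$ commutes with its own flow. This part equals

$$
\int\eta\,V(d)+\int_d^\infty\!\!\int\eta\,\tilde V(t)\,dt,
$$

and by (4.7) it is at most $C(1+|\log d|)$ in absolute value. We conclude that

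$$
|h(x)|\le C\big(1+|\log d(x)|\big)+C\nu\,\mathcal M(\Delta\varphi)(x),
$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. As $\Omega$ is Lipschitz, $\log d\in L^2(\Omega)$. The $L^2$ bound for $\mathcal M$ and (4.5) now give $\|h\|_2\le C$. ∎

## 5. Viscosity-robust estimates for the Oseen equation

### 5.1. Velocity control by the pressure-robust loss

**Theorem 5.1.** *There are constants $\sigma_0$ and $C$, depending only on $\Omega,\beta,K$, with the following property. Let $0<\nu\le1$, $\sigma\ge\sigma_0$ and $1\le\gamma\le2$. Let $e\in H^1(\Omega)^2$ be divergence-free, with $\mu=\operatorname{curl}\mathcal Ae\in L^\gamma(\Omega)$. Then*

$$
\|e\|_{W^{1,1}(\Omega)}\le C\Big(\frac\Lambda\sigma\|\mu\|_{L^\gamma(\Omega)}+\|e\|_{H^{1/2}(\Gamma)}\Big). \tag{5.1}
$$

*If (4.1) holds, then also*

$$
\|\operatorname{curl}e\|_{L^1(\Omega)}\le C\Big(\frac1\sigma\|\mu\|_{L^1(\Omega)}+\|e\|_{H^{1/2}(\Gamma)}\Big). \tag{5.2}
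$$

*Proof.* Write $e=\nabla^\perp\psi+w$ as in (F2), and let $\varphi$ solve (4.5) with datum $\theta$. Apply (4.3) to $\nabla^\perp\psi$ and (4.2) to $w$. Since $\int h\,\Delta\psi=0$, we get

$$
\int\mu\varphi=\int\theta\,\Delta\psi+\int(\theta+h-\mathcal N\varphi)\operatorname{curl}w+\int\varphi\operatorname{curl}(Dw).
$$

Theorem 4.1, (2.1) and (4.4) bound the last two terms. Hence

$$
\Big|\int\theta\,\Delta\psi\Big|\le\Big|\int\mu\varphi\Big|+C\|\theta\|_*\|e\|_{H^{1/2}(\Gamma)}. \tag{5.3}
$$

Choose a matrix field $F$ with $|F|\le1$ and $F:\nabla^2\psi=|\nabla^2\psi|$, and take $\theta=\mathcal RF$. By (2.4), the left side of (5.3) is $\|\nabla^2\psi\|_1$. By Lemma 2.2, $\|\theta\|_*\le C$. Hölder's inequality and Theorem 4.1 then give $|\int\mu\varphi|\le C\Lambda\sigma^{-1}\|\mu\|_\gamma$. Since $\|e\|_{W^{1,1}}\le C(\|\nabla^2\psi\|_1+\|w\|_{H^1})$, this proves (5.1).

For (5.2), take $\theta=\operatorname{sign}\Delta\psi$ in (5.3) and use $\sigma\|\varphi\|_\infty\le C$. ∎

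If $u$ solves (1.1) and $v$ is divergence-free, then $e=v-u$ satisfies $\operatorname{curl}\mathcal Ae=\operatorname{curl}(\mathcal Av-f)$. This gives the estimate announced in Section 1.1.

### 5.2. The time-dependent problem

Now let $\sigma=0$, and consider

$$
\partial_tu+\mathcal Au+\nabla p=0,\qquad\nabla\cdot u=0,\qquad u|_\Gamma=0,\qquad u(0)=u_0. \tag{5.4}
$$

The form of $\mathcal A$ satisfies Gårding's inequality on $\nabla^\perp H^2_0$. So (5.4) is solved by an analytic semigroup on $H=\nabla^\perp H^1_0(\Omega)$, equipped with the $L^2$ norm. An initial field $u_0\in H$ need not satisfy the no-slip condition.

**Theorem 5.2.** *Let $u_0\in H$ and $\omega_0=\operatorname{curl}u_0$ in $\Omega$. For all $t>0$, $0<\nu\le1$ and $1<\gamma\le2$,*

$$
\|\nabla u(t)\|_{L^1(\Omega)}\le\frac{Ce^{Ct}}{\gamma-1}\|\omega_0\|_{L^\gamma(\Omega)}.
$$

*Under (4.1), and in particular for the Navier–Stokes equations linearized at $\beta$,*

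$$
\|\operatorname{curl}u(t)\|_{L^1(\Omega)}\le Ce^{Ct}\|\omega_0\|_{L^1(\Omega)}.
$$

*Proof.* For $\theta\in H^1_0$, let $\nabla^\perp\varphi(t)$ be the adjoint semigroup applied to $\nabla^\perp\theta$. Then

$$
\varphi\in C([0,\infty);H^1_0)\cap C^1((0,\infty);H^2_0)\cap L^2_{\rm loc}([0,\infty);H^2_0),
$$

and duality gives

$$
\int\theta\operatorname{curl}u(t)=\int\omega_0\,\varphi(t). \tag{5.5}
$$

By (4.3), the function $\partial_t\varphi+(-\nu\Delta-X+\mathcal N)\varphi$ is harmonic. As in the proof of Theorem 4.1, for $0<s<t$,

$$
\frac d{ds}\Big[\big(S(\nu s)\varphi(t-s)\big)\circ\Phi_s\Big]=\Big[\big(S(\nu s)\mathcal N+\mathcal C(\nu s)\big)\varphi(t-s)\Big]\circ\Phi_s.
$$

The bracket on the left tends to $\varphi(t)$ as $s\to0$, and to $(S(\nu t)\theta)\circ\Phi_t$ as $s\to t$. With $\kappa=2L+2$ and the same choices of $Y$ as before,

$$
\|\varphi(t)\|_Y\le Ce^{\kappa t}\|\theta\|_Y+C\int_0^te^{\kappa s}\|\varphi(t-s)\|_Y\,ds.
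$$

The function $\|\varphi(\cdot)\|_Y$ is integrable near $0$, so Gronwall's lemma gives $\|\varphi(t)\|_Y\le Ce^{Ct}\|\theta\|_Y$.

For the first estimate, take $\theta=\mathcal RF$ with $F\in C_c^\infty(\Omega)^{2\times2}$ and $|F|\le1$. This $\theta$ is the $H^1_0$ solution of $\Delta\theta=\partial_i\partial_jF_{ij}$, and $\|\theta\|_*\le C$. If $u(t)=\nabla^\perp\psi(t)$, the left side of (5.5) is $\int F:\nabla^2\psi(t)$. Bound the right side by (2.1) and take the supremum over $F$.

For the second estimate, take the supremum in (5.5) over $\theta\in C_c^\infty(\Omega)$ with $|\theta|\le1$. ∎

### 5.3. Discrete residual control

Let $\Omega=(0,1)^2$, $\gamma\le q\le\infty$, $s>2/q$ and $\bar s>1$. Put $\mathcal B=B^s_{q,\infty}(\Omega)$ and $\bar{\mathcal B}=B^{\bar s}_{2,\infty}(\Omega)$. Fix an integer $r>\max\{s,\bar s\}$. Let $x_1,\dots,x_{\tilde m}$ be the uniform grid of spacing $2^{-k}/(r-1)$ in $\overline\Omega$, and let $z_1,\dots,z_{\bar m}$ be its boundary points. Define

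$$
|\mu|_\gamma^\gamma=\frac1{\tilde m}\sum_i|\mu(x_i)|^\gamma,\qquad
|e|_{1/2}^2=\frac1{\bar m}\sum_j|e(z_j)|^2+\frac1{\bar m^2}\sum_{i\ne j}\frac{|e(z_i)-e(z_j)|^2}{|z_i-z_j|^2}.
$$

Up to a fixed factor in its first term, the discrete loss of [19] is

$$
\mathcal L^*_{\mathcal{PR}}(v)=|\mu_v|_\gamma^2+|g-v|_{1/2}^2,\qquad\mu_v=\operatorname{curl}(\mathcal Av-f).
$$

**Corollary 5.3.** *Let $1<\gamma\le2$ and $\sigma\ge\sigma_0$. Let $u\in H^1(\Omega)^2$ solve (1.1), and let $v\in H^1(\Omega)^2$ be divergence-free. Then*

$$
\|u-v\|_{W^{1,1}(\Omega)}^2\lesssim\mathcal L^*_{\mathcal{PR}}(v)+\|\mu_v\|_{\mathcal B}^2\,\tilde m^{-s}+\|g-v\|^2_{\operatorname{Tr}\bar{\mathcal B}}\,\bar m^{-2(\bar s-1)}.
$$

*The constant is independent of $\nu$, $\sigma$, $u$, $v$, the pressure and the grid size. Under (4.1), the same bound holds for $\gamma=1$ with $\|\operatorname{curl}(u-v)\|_{L^1(\Omega)}^2$ on the left.*

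*Proof.* By [7, Lemma 6.1 and Theorem 6.4],

$$
\|\mu\|_{L^\gamma}\lesssim|\mu|_\gamma+\|\mu\|_{\mathcal B}\,\tilde m^{-s/2},\qquad
\|e\|_{H^{1/2}(\Gamma)}\lesssim|e|_{1/2}+\|e\|_{\operatorname{Tr}\bar{\mathcal B}}\,\bar m^{-(\bar s-1)}.
$$

Insert these bounds in Theorem 5.1 with $e=v-u$. ∎

## 6. Examples

Both examples use the convective form $K=0$, zero boundary data and a fixed $\sigma>0$. Constants may depend on $\sigma$. We use polar coordinates $(r,\vartheta)$.

### 6.1. Example 1

This classical boundary layer shows that the error cannot be measured in $W^{1,q}$ for any $q>1$. Let $\Omega$ be the unit disk, let $\beta=Jx$ on $\overline\Omega$, and put $\varepsilon=\sqrt{\nu/\sigma}$. With the modified Bessel functions $I_0,I_1$, set

$$
u=\Big(r-\frac{I_1(r/\varepsilon)}{I_1(1/\varepsilon)}\Big)e_\vartheta,\qquad\text{so that}\qquad
\operatorname{curl}u=2-\frac{I_0(r/\varepsilon)}{\varepsilon I_1(1/\varepsilon)}.
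$$

The field $(\beta\cdot\nabla)u$ is a radial gradient, and $\operatorname{curl}\mathcal Au=2\sigma$. For small $\varepsilon$ we have $|\operatorname{curl}u|\ge c/\varepsilon$ on $\{1-\varepsilon<r<1\}$. Thus $\|\operatorname{curl}u\|_q\ge c\,\varepsilon^{1/q-1}$, although $\operatorname{curl}\mathcal Au$ does not depend on $\nu$.

### 6.2. Example 2

An elliptic vortex shows that the factor $\Lambda$ is necessary, and that (5.2) can fail without (4.1). Suppose that $B_{5\ell_0}(0)\subset\Omega$ with $\ell_0\le1$. Let $\beta\in C_c^\infty(\Omega)^2$ be divergence-free and equal to $(-2x_2,x_1)$ on $B_{4\ell_0}(0)$.

**Proposition 6.1.** *There is $c>0$ such that, for all $\nu\in(0,1]$ and $\gamma\in[1,2]$, some nonzero divergence-free $u\in C_c^\infty(\Omega)^2$ satisfies*

$$
\|\operatorname{curl}u\|_1\ge c\,\Lambda\,\|\operatorname{curl}\mathcal Au\|_\gamma.
$$

*Proof.* For $u=\nabla^\perp\psi$ we have

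$$
\operatorname{curl}\mathcal Au=-\nu\Delta^2\psi+P\psi,\qquad P\psi=\nabla\cdot\big((X+\sigma)\nabla\psi\big).
$$

On $B_{4\ell_0}$, $X=a\,r\partial_r+b\,\partial_\vartheta$ with $a=-\sin\vartheta\cos\vartheta$ and $b=1+\sin^2\vartheta$.

Consider $\Psi=\alpha\log r+\Theta(\vartheta)$ and put $y=\Theta'$, so that $\nabla\Psi=r^{-1}(\alpha e_r+ye_\vartheta)$. For $0<r<4\ell_0$, a direct computation gives

$$
P\Psi=r^{-2}\big(by'+(\sigma-a)y+\alpha b\big)',\qquad\Delta\Psi=r^{-2}y'.
$$

Since $\int_0^{2\pi}(\sigma-a)/b>0$, the equation $by'+(\sigma-a)y=\kappa-\alpha b$ has a unique periodic solution for each $(\kappa,\alpha)\in\mathbb R^2$. The condition $\int_0^{2\pi}y=0$ is linear in $(\kappa,\alpha)$, so some nonzero pair satisfies it. For this pair, $\Theta$ is periodic and $P\Psi=0$. Because $b$ is not constant, $y\not\equiv0$. As $y$ has mean zero, it follows that $y'\not\equiv0$.

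Let $\Lambda'=\min\{(\gamma-1)^{-1},\frac12\log(e/\nu)\}$, which is comparable to $\Lambda$, and put $\ell=\ell_0e^{-\Lambda'}$. Then $\nu\le C\ell^2$. With $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, define

$$
\psi(x)=\chi\Big(\frac x{2\ell_0}\Big)\Big[\Big(1-\chi\Big(\frac x\ell\Big)\Big)\big(\Psi-\alpha\log\ell\big)+\alpha\log\ell\Big].
$$

This function is constant for $r\le\ell$, equals $\Psi$ for $2\ell\le r\le2\ell_0$, and is independent of $\ell$ for $r\ge2\ell_0$. It satisfies $|\nabla^j\psi|\le Cr^{-j}$ for $1\le j\le4$. Hence

$$
|\operatorname{curl}\mathcal Au|\le C(1+\ell^2r^{-4})\,1_{\{r\ge\ell\}}.
$$

Since $(\gamma-1)\Lambda'\le1$, we get $\|\operatorname{curl}\mathcal Au\|_\gamma\le C\ell^{-2(\gamma-1)}\le C$. On the other hand, integrating over $2\ell\le r\le2\ell_0$ gives $\|\operatorname{curl}u\|_1\ge\Lambda'\int_0^{2\pi}|y'|$. ∎

## 7. Conclusion

For impermeable walls, the curl-based loss controls one full derivative of the velocity error in $L^1$. The control is uniform in the viscosity for every $\gamma>1$ and loses a sharp logarithm at $\gamma=1$. At that endpoint the choice of linearization matters: the rotation form and the full linearization keep the total vorticity under uniform control, while the convective form need not.

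We have assumed constant viscosity and, in the stationary case, $\sigma\ge\sigma_0$. The proof also needs $\beta\cdot n=0$, so that the flow preserves $\Omega$. It therefore does not cover inflow and outflow, including the constant field used in the experiments of [19]. We leave that case open.

## Appendix A. Proof of Lemma 2.2

We may assume that $F$ is real.

**Boundary balls.** In this part all balls are centred at $x_0\in\Gamma$. The complement of $\Omega$ is connected and unbounded, so it meets every circle $\partial B_r$. The one-dimensional Poincaré inequality and density give, for $v\in H^1_0(\Omega)$ and a.e. $r$,

$$
\|v\|_{L^2(\partial B_r)}\le2r\|\partial_{\rm tan}v\|_{L^2(\partial B_r)}. \tag{A.1}
$$

Let $a\in L^2(\Omega)$ be supported in $B_\rho$ with $\|a\|_2=1$, and solve $\Delta v=a$ in $H^2\cap H^1_0$. By (A.1),

$$
\|\nabla v\|_2^2\le\|v\|_{L^2(B_\rho)}\le2\rho\|\nabla v\|_2.
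$$

Put $E(r)=\int_{\Omega\setminus B_r}|\nabla v|^2$. For a.e. $r>\rho$, integration by parts and (A.1) give

$$
E(r)=-\int_{\partial B_r}v\,\partial_rv\le r\int_{\partial B_r}|\nabla v|^2=-rE'(r).
$$

Thus $rE(r)$ is nonincreasing, and $E(r)\le4\rho^3/r$ for $r\ge\rho$.

For $r\ge2\rho$, apply (F1) to $\chi v$, where $\chi$ is a standard cutoff equal to $1$ on $B_{2r}\setminus B_r$ and supported in $B_{4r}\setminus B_{r/2}$. Using (A.1) again, we obtain

$$
\|\nabla^2v\|_{L^2(\Omega\cap B_{2r}\setminus B_r)}\le Cr^{-1}E(r/2)^{1/2}\le C(\rho/r)^{3/2}.
$$

On $\Omega\cap B_{2\rho}$ we use the bound $\|\nabla^2v\|_{L^2(\Omega)}\le C$ from (F1). If $N$ is the supremum in (2.5), then

$$
\Big|\int a\,\mathcal RF\Big|=\Big|\int_\Omega F:\nabla^2v\Big|\le CN\sum_{j\ge0}2^j\rho\,2^{-3j/2}\le CN\rho.
$$

Taking the supremum over $a$ proves (2.5).

**Interior balls.** Let $\|F\|_*=1$ and $k=\mathcal RF$. If $r>d(x)/2$, then $B_r(x)\cap\Omega$ lies in a ball of radius $3r$ centred on $\Gamma$. So $o(k;x,r)\le C$ by (2.5).

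Now let $B=B_r(x)\subset\Omega$, and define

$$
k_1=\Delta^{-1}\partial_i\partial_j\big((F-F_B)_{ij}1_B\big)
$$

by the Fourier transform on $\mathbb R^2$. Plancherel's theorem gives $\|k_1\|_2\le r$, and $k-k_1$ is harmonic in $B$. For a harmonic function, expansion in circular harmonics shows that halving the radius at least halves $o$. Therefore

$$
o(k;x,r/2)\le\tfrac12\,o(k;x,r)+\tfrac52.
$$

Every radius at most $d(x)/2$ is reached by repeatedly halving a radius in $(d(x)/2,d(x)]$. Hence $\|k\|_*\le C$. ∎

## Appendix B. Proof of Theorem 3.1

The argument works in any bounded open set, and all constants are absolute. We may therefore rescale so that $|\lambda|=1$, and normalize $[\theta]_1=1$. The zero extension of $z$ lies in $H^2(\mathbb R^2)$, is continuous, and vanishes on $\Gamma$. Let $M=\|z\|_\infty<\infty$.

**The cutoff.** Given $\delta\in(0,1)$, there are $R=R(\delta)>4$ and $\eta\in C_c^\infty(B_R)$ with $0\le\eta\le1$, $\eta=1$ on $B_4$, and

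$$
\|\nabla\eta\|_2+\|\Delta\eta\|_2+\big\||\nabla\eta|^2\big\|_2\le\delta,\qquad\big\|\Delta(\eta^2|\nabla\eta|^2)\big\|_1\le\delta^2.
$$

Indeed, a smoothed logarithmic cutoff makes $\|\nabla\eta\|_2$ small. In the plane, dilating the cutoff preserves this norm and sends the other three to zero. We translate $\eta$ to a point $x_0\in\Gamma$.

**Local energy near the wall.** Put $Z^2=\|\eta^2\Delta z\|_2^2+\|\eta^2\nabla z\|_2^2$. We have $\Delta(\eta^4\bar z)=\eta^2(\eta^2\Delta\bar z+E)$, where

$$
E=8\eta\nabla\eta\cdot\nabla\bar z+\big(4\eta\Delta\eta+12|\nabla\eta|^2\big)\bar z.
$$

With $w=\eta^2|\nabla\eta|^2$, integration by parts gives

$$
\int w|\nabla z|^2=\frac12\int|z|^2\Delta w-\operatorname{Re}\int w\,\bar z\,\Delta z\le\delta^2M^2+\delta MZ.
$$

By Young's inequality, $\|E\|_2\le Z/6+C\delta M$. Test (3.1) with $\zeta=\eta^4z$, and use $\|\theta\|_{L^2(B_R(x_0))}\le CR$. This yields

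$$
\tfrac13Z^2\le Z\|E\|_2+4\delta MZ+CR\,(Z+\|E\|_2).
$$

Hence $Z\le Cm$, where $m=\delta M+R$.

The interior $H^2$ estimate in $B_4(x_0)$, Poincaré's inequality and the embedding $H^2\subset L^\infty$ bound the oscillation of $z$ on $B_3(x_0)$ by $CZ$. Since $z(x_0)=0$, we get $|z|\le Cm$ on that ball. The identity $h=(\lambda-\Delta)z-\theta$ holds a.e. in $\mathbb R^2$ for the zero extensions, so

$$
\|h\|_{L^2(B_3(x_0))}\le Cm\qquad\text{for every }x_0\in\Gamma. \tag{B.1}
$$

**Propagation to the interior.** If $d(x)=1$, the mean value property and (B.1) give $|h(x)|\le Cm$. By the maximum principle, $|h|\le Cm$ on $\{d\ge1\}$. A unit ball that meets $\{0<d<1\}$ is contained in one of the balls in (B.1). Thus $[h]_1\le Cm$.

**Absorption.** On $\mathbb R^2$, $z$ is the convolution of $\theta+h$ with the Bessel kernel $(2\pi)^{-1}K_0(\sqrt\lambda\,|x|)$. This kernel has a logarithmic singularity and decays exponentially, uniformly in $\lambda$, because $\operatorname{Re}\sqrt\lambda\ge1/3$. Its $L^2$ norms over unit squares therefore have a bounded sum. It follows that

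$$
M\le C[\theta+h]_1\le C(\delta M+R(\delta)),
$$

with $C$ independent of $\delta$. Fixing $\delta$ small gives $M\le C$. Then $[h]_1\le C$, and the equation gives $[\Delta z]_1\le C$. A final application of the interior $H^2$ estimate on balls of $\mathbb R^2$ bounds $[\nabla z]_1$ and $[\nabla^2z]_1$. ∎
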